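# Eigenfunctions of kernel covariance estimators for longitudinal data: distortion by noise, sharp thresholds and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvalues and eigenfunctions of the Nadaraya–Watson and local linear covariance estimators are studied when their index may grow with the number $n$ of subjects. The process is centred, has a Lipschitz covariance and satisfies moment conditions. Each subject has boundedly many noisy measurements at uniform random times. The smoother uses reflection at the endpoints and a bandwidth $n^{-1/4}\lesssim h\le n^{-\delta_0}$.

Above an explicit noise level, and under a separation condition, the estimated eigenpairs are governed by a deterministic operator: the smoothed covariance plus a potential generated by the pointwise variance of the estimator. For eigenvalues $j^{-a}$, $a>2$, and smoothly warped cosine eigenfunctions, this produces an explicit phase error. In that model, under a nondegeneracy condition, the first $J$ eigenfunctions are consistent if and only if $J^{2a+1}/(nh)\to0$ and $J^3h^2\to0$, which forces $J=o(n^{2/(4a+5)})$. For $a>5/2$, a data-based correction extends the range to the order $n^{1/(2a+2)}$, up to a logarithm. For a weak component added to a process of finite rank, the exact recovery threshold and the limiting angle are obtained.

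*AMS subject classification:* 62G08; 62H25; 60B20

*Keywords:* Covariance; Eigenfunction; Functional data; Longitudinal data; Phase transition; Random matrix

## 1. Introduction

In a longitudinal study each subject is seen a few times, and every measurement carries error. Principal components are usually obtained by smoothing the within-subject products over the plane and diagonalizing the resulting surface [16]. Yao [15] proved that this surface is pointwise asymptotically normal. Its variance is proportional to $v(s,t)/(nh^2)$, where $v(s,t)$ is the variance of a product of measurements taken at $s$ and $t$. That paper ends by asking how such properties of the surface affect its eigenfunctions.

For a fixed component, answers were given by Hall et al. [8] and Li and Hsing [12]. Functional regression requires a growing number of components. For eigenvalues of order $j^{-a}$, trigonometric-type eigenfunctions and boundedly many visits, Zhou et al. [18] bound the squared error of the $j$th eigenfunction of a kernel smoother by a multiple of
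$$
\frac{j^{2a+2}}n+\frac{j^{2a}}{nh}+j^6h^4 .\tag{1}
$$
Their condition (M.1) then requires $j=o(n^{1/(3a+4)})$. Yan and Yao [14] recently obtained minimax rates for diverging indices under growth conditions, using sieve estimators. These results give the order of the error where it is small. To our knowledge, it has not been determined where the kernel method stops working, or what it estimates at that point. Expression (1) suggests that a good bandwidth would reach every $j=o(n^{1/(2a+2)})$.

We show that this suggestion is false, and that the cause is the variance function in [15]. All results assume the centred, sparse, uniform-design model and the reflected smoothers of Section 2. With $\eta\asymp(nh)^{-1/2}$, $\mathcal K$ the smoothing operator and $C$ the covariance, separated eigenpairs above the noise level follow the nonlinear problem
$$
\mathcal K\,(C+\eta\Sigma_{z/\eta})\,\mathcal K\,\psi=z\psi .\tag{2}
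$$
Here $\Sigma_x$ is multiplication by a function determined by $v$ and the kernel (Theorem 2). This has three consequences.

* In a model with eigenvalues $j^{-a}$, $a>2$, and warped cosine eigenfunctions, the potential causes a phase error governed by $j^{2a+1}/(nh)$, a term absent from (1). We find its exact limit. Under a nondegeneracy condition, the sharp range of consistency, optimized over the admissible bandwidths, is $o(n^{2/(4a+5)})$ (Theorem 3 and Corollary 1).
* A component with variance of order $\eta$, added to a process of finite rank, has an explicit recovery threshold (Corollary 2). If the true eigenvalues decay fast enough, the most negative estimated eigenvalue reveals the edge of the noise spectrum (Theorem 1).
* Subtracting one estimable term cancels the whole potential (Theorem 4). In the warped cosine model with $a>5/2$, this restores the range $n^{1/(2a+2)}$ up to a logarithm (Corollary 3).

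Several ideas come from random matrix theory. Transitions for weak components go back to Baik et al. [2]; see also [4,5]. The Dyson equation and isotropic resolvent estimates are developed in [1,10], and we use a concentration theorem from [3,6]. Bias in eigenvectors under unequal noise variances is known for matrices [7,17], and our correction is an analogue of the Bethe Hessian [13]. The weighted perturbation argument follows the approach of Jirak and Wahl [9].

Section 2 contains the general results, and Section 3 applies them. Section 4 treats the corrected estimator, and Section 5 discusses the scope of the theory.

## 2. General results for the spectrum of covariance estimators

We observe
$$
Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le l\le N_i,\quad 1\le i\le n,
$$
together with the times $T_{il}$. Kernels on $[0,1]^2$ are identified with operators on $L^2[0,1]$, and functions of one variable act by multiplication. We write $(u\otimes w)f=\langle w,f\rangle u$. Inequalities between operators refer to quadratic forms, and the $k$th eigenvalue means the $k$th min–max value from the top. The covariance $C$ of $X$ has eigenpairs $(\lambda_k,\phi_k)$.

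The following assumptions hold throughout.

(A1) The $X_i,N_i,T_{il},\varepsilon_{il}$ are mutually independent, and each family is identically distributed. The variable $N\ge1$ is bounded and has a fixed law with $\nu=EN(N-1)>0$. The times are uniform on $[0,1]$. The errors have a fixed law with mean zero, variance $\sigma^2>0$ and moments of all orders.

(A2) $EX=0$, $\sup_t|X(t)|$ has moments of all orders, $E\langle X,u\rangle^4\lesssim\langle u,Cu\rangle^2$ for all $u$, and $C$ is Lipschitz on $[0,1]^2$.

(B1) $K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$. Put $\sigma_K^2=\int u^2K(u)\,du$ and $K_h=h^{-1}K(\cdot/h)$.

(B2) $n^{-1/4}\lesssim h\le n^{-\delta_0}$ for some $\delta_0>0$.

Condition (B2) includes the usual choices $n^{-1/6}$ and $n^{-1/5}$.

Each product $Y_{il}Y_{im}$, $l\ne m$, is placed at $(T_{il},T_{im})$ and at its images under reflection of one or both coordinates about $0$ or $1$. The estimator $\hat C(s,t)$ is the value at $(s,t)$ of the least squares constant (Nadaraya–Watson) or plane (local linear) fitted with weights $K_h(\cdot-s)K_h(\cdot-t)$. It is set to zero where the fit is not unique. Every result holds for both estimators. The eigenpairs of $\hat C$ are $(\hat\lambda_k,\hat\phi_k)$, and the sign of an estimated eigenfunction is chosen to match the function with which it is compared.

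Define
$$
k_t(s)=K_h(s-t)+K_h(s+t)+K_h(s+t-2),\qquad \mathcal Ku=\int_0^1k_t\,u(t)\,dt,
$$
$$
C_h=\mathcal KC\mathcal K,\qquad \eta=(n\nu h)^{-1/2}.
$$
The operator $\mathcal K$ is a self-adjoint contraction, diagonal in the cosine basis, and $\|k_t\|^2\lesssim1/h$. The variance function of [15] is
$$
v(s,t)=\operatorname{var}\{X(s)X(t)\}+\sigma^2\{C(s,s)+C(t,t)\}+\sigma^4 .
$$
It is positive, and it is Hölder continuous of order $1/2$ because $E\{X(s)-X(t)\}^2\lesssim|s-t|$. Put
$$
V(s)=\|K\|^2\int_0^1v(s,t)\,dt .
$$
For use in Section 3.2, we allow the law of $X$ to depend on $n$. In that case the constants in (A2) must be uniform, and the variance function must be uniformly within $O(h^{1/2})$ of a fixed function, which we call $v$.

### 2.1. Decomposition of the estimator

Define the order-preserving linear map
$$
S(A)=h\iint v(s,t)\langle k_t,Ak_t\rangle\,k_s\otimes k_s\,ds\,dt .
$$
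Since $\int f(s)\,k_s\otimes k_s\,ds=\mathcal Kf\mathcal K$, it satisfies
$$
\|S(A)\|\lesssim h\int|\langle k_t,Ak_t\rangle|\,dt\lesssim\|A\| .\tag{3}
$$

**Lemma 1.** *One has $\sup_{s,t}|\hat C-C|=O_p(h^{1/2})$ and*
$$
\hat C=C_h+\eta W+\Gamma+R,
$$
*where the terms are self-adjoint, $\|R\|=O_p(n^{-1/2})$, and the following hold.*

(i) *For every deterministic $z=z_n>0$,*
$$
\pm\Gamma\le O_p\big(\eta\{d(z)/z\}^{1/2}\big)(C_h+z),\qquad d(z)=\sum_k\frac{\lambda_k}{\lambda_k+z}\lesssim z^{-1/2}.
$$

(ii) *$W=\sum_{i\le n}Z_i$, where the $Z_i$ are i.i.d. and centred, and $\|Z_i\|$ is $O(\eta)$ in every $L^p$, $p<\infty$. For deterministic $A$,*
$$
E(\operatorname{tr}AW)^2\lesssim h\|A\|_{HS}^2,\qquad \|E(WAW)-S(A)\|\lesssim h^{1/2}\|A\| .\tag{4}
$$

**Proof.** Put $q_{ilm}=Y_{il}Y_{im}-C(T_{il},T_{im})$. Scale the linear regressors by $1/h$ and divide the normal equations by $n\nu$. Then
$$
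\hat C(s,t)-C(s,t)=e_1^T\hat D^{-1}(b_0+b_1),
$$
where $b_0$ is formed from the responses $q_{ilm}$ and $b_1$ from the responses $C(T_{il},T_{im})-C(s,t)=O(h)$.

The matrix $D=E\hat D$ equals $1$ or $\operatorname{diag}(1,\sigma_K^2,\sigma_K^2)$. Also $Eb_0=0$, $Eb_1=O(h)$ and $e_1^TEb_1=C_h-C$. Rosenthal's inequality over subjects shows that, in every $L^p$ and uniformly in $(s,t)$,
$$
|\hat D-D|+|b_0|=O\{(nh^2)^{-1/2}\}=O(h),\qquad |b_1-Eb_1|=O(n^{-1/2}).
$$
Take $p$ large, apply a union bound on a grid of polynomial size, and use the Lipschitz property of $K$. The suprema of these quantities are then $O_p(h^{1/2})$, which proves the first assertion.

Replacing $\hat D$ by $D$ and $b_1$ by $Eb_1$ therefore costs $O_p\{n^{-1/2}+(nh^2)^{-1/2}h\}=O_p(n^{-1/2})$ in Hilbert–Schmidt norm. Thus
$$
\hat C=C_h+\frac1{n\nu}\sum_i\sum_{l<m}U_{ilm}+R,\qquad
U_{ilm}=q_{ilm}(k_{T_{il}}\otimes k_{T_{im}}+k_{T_{im}}\otimes k_{T_{il}}).
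$$

Drop the index $i$ and take the Hoeffding decomposition given $X$, namely $U_{lm}=U_0+U_l+U_m+U^\circ_{lm}$. Here
$$
U_0=2\mathcal K(X\otimes X-C)\mathcal K,\qquad U_0+U_l=k_{T_l}\otimes f_l+f_l\otimes k_{T_l},
$$
with $f_l=Y_l\mathcal KX-E(Y_l\mathcal KX\mid T_l)$. In $\sum_{l<m}U_{lm}$, each $U_l$ has coefficient $N-1$. We assign only part of it to $W$:
$$
Z=\Big(\frac h{n\nu}\Big)^{1/2}\Big\{(N-1)^{1/2}\sum_lU_l+\sum_{l<m}U_{lm}^\circ\Big\}.
$$
The remaining terms form $\Gamma$.

The moment bound on $Z$ follows from $\|k_t\|^2\lesssim1/h$. By orthogonality of the Hoeffding terms, the second moments of $W$ are exactly $h/2$ times those of $U_{12}-U_0$. Since $\langle k_s,Ak_t\rangle$ is the kernel of $\mathcal KA\mathcal K$, the first bound in (4) follows. Moreover,
$$
E(WAW)=S(A)+h\iint v(s,t)\langle k_t,Ak_s\rangle\,k_s\otimes k_t\,ds\,dt-\frac h2E(U_0AU_0).
$$
The middle term has norm at most a multiple of $h\|\mathcal KA\mathcal K\|_{HS}\lesssim h^{1/2}\|A\|$, and the last is $O(h\|A\|)$. A change of $O(h^{1/2})$ in $v$ does not affect (4). This proves (ii).

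The operator $\Gamma$ is an average of i.i.d. centred terms, each a bounded combination of $U_0$ and the $U_l$. With $L=(C_h+z)^{-1/2}$,
$$
E\|L\Gamma L\|_{HS}^2\lesssim\frac{E\|Lf_1\|^2}{nhz}\le\frac{E(Y_1^2\|L\mathcal KX\|^2)}{nhz}\lesssim\frac{\operatorname{tr}(LC_hL)}{nhz}.
$$
The last step uses the Cauchy–Schwarz and Minkowski inequalities and (A2). The eigenvalues of $C_h$ are at most those of $C$, so the trace is at most $d(z)$.

Finally, approximating $X$ by a step function on $m$ equal intervals gives $\sum_{k>m}\lambda_k\lesssim1/m$. Hence $d(z)\lesssim z^{-1/2}$. □

### 2.2. Resolvent and edge of the noise

We use the following published inequality. Let $W_0$ be a sum of independent centred symmetric $d\times d$ matrices, each of norm at most $b$. Put $\varsigma^2=\|EW_0^2\|$ and $w^2=\sup_{\|A\|_{HS}\le1}E|\operatorname{tr}AW_0|^2$. For every deterministic positive definite $P$ and every $y\ge0$, with probability at least $1-2de^{-y}$,
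$$
W_0\le P^{-1}+E(W_0PW_0)+c_0\big\{(w\varsigma)^{1/2}(\log d)^{3/4}+wy^{1/2}+b^{1/3}\varsigma^{2/3}y^{2/3}+by\big\},\tag{5}
$$
where $c_0$ is universal. This is the sharp matrix concentration theorem of [6], which builds on [3], applied to $W_0-P^{-1}-E(W_0PW_0)$. The free model of that matrix is nonpositive by Lehner's formula [11].

**Lemma 2.** *Fix $c\in(0,1)$. Let $M,B$ be deterministic self-adjoint operators with spectra in $[c,1/c]$, let $1/n\le\tau\le1/c$, and suppose that*
$$
\tau^2MS(B)M\le(1-c)B .\tag{6}
$$
*Put $H=M^{-1}+\tau^2S(M)-\tau W$. There are a constant $c'>0$ and an event $\Omega$, of probability tending to one, such that $H\ge c'$ on $\Omega$ and*
$$
\sup_{\|u\|=\|w\|=1}E\{\langle u,(H^{-1}-M)w\rangle^2\,1_\Omega\}\lesssim\tau^2h .\tag{7}
$$
*The same holds with $-W$ in place of $W$, and $\|W\|=O_p(1)$.*

**Proof.** For $0\le\zeta\le\tau$ put $H_\zeta=M^{-1}+\zeta^2S(M)-\zeta W$. All bounds below are uniform in $\zeta$. Call an event overwhelming if its complement has probability smaller than every power of $1/n$.

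*Positivity.* Truncate $Z_i$ at norm $n^{1/10}\eta$, recentre it, and compress it by the projection $\Pi$ on the first $n^3$ cosines. We have $\|(I-\Pi)k_t\|\lesssim h^{-3/2}n^{-3}$. By the moment bounds, these operations change $W$ by $o(1)$ on an overwhelming event, and change $E(WPW)$ by $o(\|P\|)$.

Apply (5) with $y=\log^2n$. By (4), $w\lesssim h^{1/2}$ and $\varsigma\lesssim1$, so the term in braces is $o(1)$. Also $\Pi(\Pi P\Pi)^{-1}\Pi\le P^{-1}$, where the inverse is taken on the range of $\Pi$. Hence, for deterministic $P\asymp I$,
$$
\pm\zeta W\le P^{-1}+\zeta^2S(P)+o(1)
$$
on an overwhelming event. The same argument with $\zeta=1$ and $P=I$ gives $\|W\|=O_p(1)$.

Take $P=M+\epsilon B$ with $\epsilon$ small and fixed. Then (6) gives
$$
H_\zeta\ge\epsilon\{M^{-1}BM^{-1}-\zeta^2S(B)\}-O(\epsilon^2)-o(1)\ge2c'
$$
for some $c'\in(0,c)$.

*Variance.* Let $G=\{\max(H_\zeta,c')\}^{-1}$, in the sense of functional calculus. Define $G_i$ in the same way with $Z_i$ omitted. On an overwhelming event both are ordinary inverses, and
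$$
G-G_i=\zeta G_iZ_iG_i+O(\zeta^2\|Z_i\|^2).\tag{8}
$$
The complementary event contributes less than any power of $1/n$ to the expectations below.

The operator $G_i$ is bounded and independent of $Z_i$. The Efron–Stein inequality and (4) therefore give, for unit $u,w$,
$$
\operatorname{var}\langle u,Gw\rangle\le\sum_iE\langle u,(G-G_i)w\rangle^2\lesssim\tau^2(h+n\eta^4)\lesssim\tau^2h .\tag{9}
$$

*Mean.* Write $\bar G=EG$. By (3) and (9), $E\|S(G-\bar G)\|\lesssim h^{1/2}$. Use $EZ_iG_i=0$, then (8) and (4), together with $n\eta^3\lesssim h^{1/2}$. This gives
$$
E(WG)=\zeta\sum_iE(Z_iG_iZ_iG_i)+O(h^{1/2})=\zeta S(\bar G)\bar G+O(h^{1/2}).
$$
Take expectations in $H_\zeta G=I$, which holds on an overwhelming event. For $E_\zeta=\bar G-M$ we obtain
$$
E_\zeta=\zeta^2MS(E_\zeta)M+\zeta^2MS(E_\zeta)E_\zeta+O(\tau h^{1/2}).
$$
By (6) and order preservation, the map $A\mapsto\zeta^2MS(A)M$ contracts the norm $\|B^{-1/2}AB^{-1/2}\|$ on self-adjoint operators by the factor $1-c$. Hence
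$$
\|E_\zeta\|\lesssim\|E_\zeta\|^2+\tau h^{1/2}.
$$
Since $E_\zeta$ is continuous in $\zeta$ and $E_0=0$, it follows that $\|E_\tau\|\lesssim\tau h^{1/2}$. Together with (9), this proves (7). □

We now define the potential. Let $\chi(u)=\{\int K(t)\cos(ut)\,dt\}^2$ and $\omega_l=(2\pi)^{-1}\int\chi^l=K^{*2l}(0)$. Consider the equation
$$
\Sigma_x(s)=\int_0^1v(s,t)F\{x,\Sigma_x(t)\}\,dt,\tag{10}
$$
where, for $|y|<|x|$,
$$
F(x,y)=\frac1{2\pi}\int_{\mathbb R}\frac{\chi(u)\,du}{x-y\chi(u)}=\sum_{l\ge0}\omega_{l+1}\frac{y^l}{x^{l+1}} .
$$
Comparing coefficients gives a unique formal solution $\Sigma_x=\sum_{m\ge0}V_mx^{-2m-1}$. The $V_m$ are continuous and nonnegative, and $V_0=V$. Put
$$
x_+=\inf\{x>0:\text{ the series converges uniformly and }\|\Sigma_x\|_\infty<x\}.
$$
The series is dominated by the solution of $y=\omega_1\|v\|_\infty/(x-y)$. Hence $\|V\|_\infty^{1/2}\le x_+\le2\|K\|\,\|v\|_\infty^{1/2}$, and (10) holds for $|x|>x_+$. We write $\Sigma_x'=\partial_x\Sigma_x$, which is nonpositive for $x>x_+$.

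**Lemma 3.** *Fix $\delta>0$ and let $x_++\delta\le x\le n$. For large $n$, Lemma 2 applies with*
$$
\tau=1/x,\qquad M=(I-\mathcal K\Sigma_x\mathcal K/x)^{-1},\qquad B=M(I-\mathcal K\Sigma_x'\mathcal K)M,
$$
*and $H=I-W/x+O(h^{1/2}/x^2)$.*

**Proof.** First let $x$ be complex with $|x|\ge x_++\delta/2$, and put $M_x=(x-\mathcal K\Sigma_x\mathcal K)^{-1}$. Then $\|\Sigma_x\|_\infty\le(1-c)|x|$ for some $c>0$. By (10), the Hölder constant of $\Sigma_x$ is $O(1/|x|)$.

The quantity $h\langle k_t,(\mathcal K\Sigma_x\mathcal K)^lk_t\rangle$ is the integral of $\Sigma_x(t_1)\cdots\Sigma_x(t_l)$ against a positive measure supported where all $|t_i-t|\le2lh$. The mass of this measure is bounded uniformly in $l$. It equals $\omega_{l+1}$ when $t$ is farther than $(2l+2)h$ from the endpoints. The quantity therefore differs from $\omega_{l+1}\Sigma_x(t)^l$, in $L^1(dt)$, by
$$
O\{(l+1)^2h^{1/2}(1-c)^l|x|^l\}.
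$$
Sum the Neumann series of $M_x$ and use (10). Then apply Cauchy's estimate at real $x\ge x_++\delta$. The results are
$$
S(M_x)=\mathcal K\Sigma_x\mathcal K+O(h^{1/2}/x),\qquad S(M_x')=\mathcal K\Sigma_x'\mathcal K+O(h^{1/2}/x^2).
$$
Since $M=xM_x$, the first relation gives the formula for $H$. Since $B=-x^2M_x'$, the second gives $\tau^2MS(B)M=B-M^2+o(1)$. Both $M$ and $B$ are bounded and at least $I$, so (6) follows. □

**Theorem 1.** *Suppose that a sequence $k=k_n$ satisfies $hk\to0$ and $\lambda_k/\eta\to0$. Then*
$$
\hat\lambda_k/\eta\xrightarrow{p}x_+,\qquad \lambda_{\min}(\hat C)/\eta\xrightarrow{p}-x_+ .
$$

Such a sequence exists if $\lambda_k\lesssim k^{-a}$ and $nh^{2a+1}\to0$. In that case the most negative eigenvalue, which is normally discarded, estimates the height of the noise in the scree plot.

**Proof.** Lemmas 2 and 3 give $\|W\|\le x_++o_p(1)$. Let $(w_l,u_l)$ be the eigenpairs of $W$, and put $\mu_n=h\sum_l\|\mathcal Ku_l\|^2\delta_{w_l}$. This measure has bounded mass. For $x>x_+$, (7) and the proof of Lemma 3 give
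$$
\int\frac{\mu_n(dw)}{x-w}=h\int\langle k_t,(x-W)^{-1}k_t\rangle\,dt\xrightarrow{p}m(x):=\int F\{x,\Sigma_x(t)\}\,dt .
$$
Hence $\mu_n$ converges weakly in probability to a measure $\mu$ with Stieltjes transform $m$. The series of $m$ is odd, so $\mu$ is symmetric.

Let $y_+\le x_+$ be the upper endpoint of its support. The series of $m$ converges for $x>y_+$. Coefficientwise $\Sigma_x\le\|v\|_\infty m(x)$, so the series of $\Sigma_x$ converges uniformly there.

Suppose that $\|\Sigma_x\|_\infty\ge x$ for some $x>y_+$. For $x'\in(y_+,x)$ we then have $\Sigma_{x'}>x'$ on an interval. Since $\omega_l^{1/l}\to1$, the series of $m(x')$ diverges, a contradiction. Thus $y_+=x_+$.

Because $\|\mathcal Ku_l\|\le1$, every fixed neighbourhood of $x_+$ or of $-x_+$ contains at least a constant multiple of $1/h$ eigenvalues of $W$, with probability tending to one.

Lemma 1 with $z=\eta$ gives
$$
\pm(\hat C-C_h-\eta W)\le o_p(1)(C_h+\eta).\tag{11}
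$$
Hence $\eta W-o_p(\eta)\le\hat C\le2C_h+\eta W+o_p(\eta)$. The operator $C_h$ is within $o(\eta)$ of one with rank less than $k=o(1/h)$. Both assertions now follow from Weyl's inequalities. □

### 2.3. Deterministic equivalents of eigenvalues and eigenfunctions

For $z>\eta x_+$ put $A_z=\mathcal K(C+\eta\Sigma_{z/\eta})\mathcal K$. This operator decreases with $z$. There is therefore at most one $z_j$ that equals the $j$th eigenvalue of $A_{z_j}$. Let $\psi_j$ be a corresponding unit eigenfunction, so that $(z_j,\psi_j)$ solves (2).

For a nonnegative compact operator $A$ with eigenvalues $a_k$, define
$$
\Delta_j=\min_{k\ne j}|a_k-a_j|,\qquad r_j=\sum_k\frac{\lambda_k}{\max(|a_k-a_j|,\Delta_j)},\qquad
\rho_j(A)=\frac{r_j}{\sqrt n\,a_j}+\frac{\eta(r_ja_j)^{1/2}}{\Delta_j}.
$$

**Theorem 2.** *Let $j=j_n$. Suppose that $z_j$ exists, that $z_j\ge(x_++\delta)\eta$ for a fixed $\delta>0$, and that $\rho_j(A_{z_j})\to0$. Then, for every deterministic sequence of unit functions $u_n$,*
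$$
\hat\lambda_j=z_j+o_p(\Delta_j),\qquad \langle\hat\phi_j,u_n\rangle=c_j\langle\psi_j,u_n\rangle+o_p(1),
$$
*where $\Delta_j$ is the gap of $A_{z_j}$ and*
$$
c_j^{-2}=1+\int_0^1|\Sigma'_{z_j/\eta}(t)|\,\{\mathcal K\psi_j(t)\}^2\,dt .
$$

Thus $\hat\phi_j$ consists of a multiple of $\psi_j$ and a part that is asymptotically orthogonal to every deterministic direction. The gap $\Delta_j$ may be much smaller than $\eta$, the order of the norm of the noise.

**Proof.** Write $z=z_j$, $A=A_z$, $x=z/\eta$, $\rho=\rho_j(A)$ and $T(y)=\hat C-y$. Take $M,H$ from Lemma 3 and put $G=H^{-1}$. Lemmas 1 and 3 give
$$
T(z)=C_h-zH+\Gamma+O_p(n^{-1/2}),\qquad A-z=C_h-zM^{-1}.\tag{12}
$$
We work on an event of probability arbitrarily close to one on which the $O_p$ bounds hold with fixed constants. In particular $G\asymp I$.

*Step 1: a weighted perturbation bound.* Let $D\ge0$ be compact, let $0<g\le1$, and put $J_D=\max(|D-I|,g)$. Then $D+I\le3J_D/g$. Suppose that $D$ has a unit eigenvector $e$ with eigenvalue within $g/4$ of $1$, and that the rest of its spectrum is at distance at least $g/2$ from $1$. We claim that, for a unit vector $u$,
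$$
(D-I+\Xi)u=0,\quad \|J_D^{-1/2}\Xi J_D^{-1/2}\|\lesssim\rho
\quad\Longrightarrow\quad \|(D+I)^{1/2}(u\mp e)\|\lesssim\rho .\tag{13}
$$
Indeed, let $u_\perp$ be the projection of $u$ on $e^\perp$. Projecting the equation gives
$$
\tfrac12\|J_D^{1/2}u_\perp\|\le\|J_D^{-1/2}\Xi u\|\lesssim\rho\,(g^{1/2}+\|J_D^{1/2}u_\perp\|).
$$
Hence $\|J_D^{1/2}u_\perp\|\lesssim\rho g^{1/2}$, which proves (13).

*Step 2: the effect of $W$.* Put $D=M^{1/2}C_hM^{1/2}/z$, with eigenpairs $(d_k,e_k)$. By (12), $D-I=M^{1/2}(A-z)M^{1/2}/z$. The min–max principle gives
$$
d_j=1,\qquad |d_k-1|\asymp|a_k-z|/z,\qquad d_k\lesssim\lambda_k/z .
$$
Also $e_j$ is proportional to $M^{-1/2}\psi_j$. Set $g=\min_{k\ne j}|d_k-1|\asymp\Delta_j/z$. Then $\operatorname{tr}(DJ_D^{-1})\lesssim r_j$.

Let $L=G^{1/2}M^{-1/2}D^{1/2}$ and $\hat D=L^*L$. Applying (7) to each entry in the basis $(e_k)$ yields
$$
\|J_D^{-1/2}(\hat D-D)J_D^{-1/2}\|_{HS}=O_p(r_jh^{1/2}/x)=O_p(\rho).
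$$
Thus $\hat D$ lies between $D-O(\rho)J_D$ and $D+O(\rho)J_D$. Its $j$th eigenvalue $\hat d_j$ is $1+O(\rho g)$, and all its other eigenvalues are at distance at least $g/2$ from $1$.

Apply (13) to its $j$th eigenvector $\hat e$, with $\Xi=\hat D-D-(\hat d_j-1)$. This gives $D^{1/2}\hat e=\pm e_j+O(\rho)$. The operator
$$
\tilde D=LL^*=G^{1/2}C_hG^{1/2}/z
$$
has the same nonzero eigenvalues as $\hat D$. Its $j$th unit eigenvector is
$$
\tilde e=\hat d_j^{-1/2}L\hat e=\pm G^{1/2}M^{-1/2}e_j+O(\rho).
$$

*Step 3: the remaining terms.* Write
$$
G^{1/2}T(y)G^{1/2}/z=\tilde D-I+\Xi(y).
$$
Since $0\le a_k\le\lambda_k+z$, we have $d(z)\le r_j$. Also $r_j\ge\lambda_j/\Delta_j\gtrsim z/\Delta_j$. Lemma 1(i) and (12) therefore give
$$
\pm\Xi(z)\lesssim\rho g(\tilde D+I).
$$
The family $T$ is decreasing, with $-T'\asymp I$ near $z$. For a large constant $b$, the $j$th eigenvalue of $\tilde D-I+\Xi(y)$ is consequently negative at $y=z(1+b\rho g)$ and positive at $y=z(1-b\rho g)$. Congruence preserves these signs, so
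$$
|\hat\lambda_j-z|\lesssim\rho gz\asymp\rho\Delta_j .
$$
It follows that $\pm\Xi(\hat\lambda_j)\lesssim\rho J_{\tilde D}$. The vector $G^{-1/2}\hat\phi_j$ is annihilated by $\tilde D-I+\Xi(\hat\lambda_j)$, so by (13) its normalization is $\pm\tilde e+O(\rho)$. We conclude that
$$
\hat\phi_j=\pm\frac{Gw}{\|Gw\|}+O_p(\rho),\qquad w=M^{-1}\psi_j .\tag{14}
$$
By (7), $\langle Gw,u_n\rangle=\langle\psi_j,u_n\rangle+o_p(1)$.

*Step 4: normalization.* For each fixed $\zeta\in[1,2]$, Lemmas 2 and 3 at the point $\zeta x$ give
$$
\langle w,(\zeta-W/x)^{-1}w\rangle=\langle w,(\zeta-\mathcal K\Sigma_{\zeta x}\mathcal K/x)^{-1}w\rangle+o_p(1).
$$
Both inner products have second derivatives in $\zeta$ that are uniformly $O_p(1)$. Their first derivatives at $\zeta=1$ therefore agree up to $o_p(1)$. This says that $\|Gw\|^2=\langle w,Bw\rangle+o_p(1)=c_j^{-2}+o_p(1)$. □

## 3. Applications to principal components of longitudinal data

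### 3.1. Polynomially decreasing eigenvalues

We consider the cosine model with a smooth change of time, so that the local frequency of an eigenfunction may vary over the interval.

(C1) The law of $X$ is fixed, $\lambda_k=k^{-a}$ with $a>2$, and
$$
\phi_1=(\gamma')^{1/2},\qquad \phi_k=(2\gamma')^{1/2}\cos\{\pi(k-1)\gamma\},\quad k\ge2 .
$$
Here $\gamma'>0$, and $\gamma(t)-t$ extends to an odd, $2$-periodic, infinitely differentiable function.

**Theorem 3.** *Assume* (C1). *Let $j\to\infty$ in such a way that*
$$
\frac{j^{2a+1}}{n\nu h}\to\alpha\in[0,\infty),\qquad j^3h^2\to\beta\in[0,\infty).
$$
*Put*
$$
p=\alpha V-\pi^2\sigma_K^2\beta\,(\gamma')^2,\qquad \bar p=\int_0^1p\,d\gamma,\qquad \Theta(t)=\frac\pi a\int_0^t(p-\bar p)\,d\gamma .
$$
*Then $j(\hat\lambda_j/\lambda_j-1)\xrightarrow{p}\bar p$ and*
$$
\big\|\hat\phi_j-(2\gamma')^{1/2}\cos\{\pi(j-1)\gamma+\Theta\}\big\|\xrightarrow{p}0 .\tag{15}
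$$
*In particular, $|\langle\hat\phi_j,\phi_j\rangle|\xrightarrow{p}\big|\int_0^1\cos\Theta\,d\gamma\big|$.*

When $\beta=0$, all three terms of (1) tend to zero. Nevertheless $\hat\phi_j$ is inconsistent if $\alpha>0$ and $V$ is not constant. It oscillates too quickly where $V$ is large and too slowly where $V$ is small.

**Proof.** *Step 1: size of the perturbation.* Let $\Lambda$ multiply $\cos\{\pi(k-1)t\}$ by $k$, and let $Uf=(\gamma')^{1/2}f\circ\gamma$. Then $C=U\Lambda^{-a}U^*$. The unitary map $U$ and its inverse are bounded on every Sobolev space of even $2$-periodic functions. Hence $C\asymp\Lambda^{-a}$, and $\Lambda^{a/2+1}C\Lambda^{a/2-1}$ is bounded.

Put $L=(\Lambda^{-a}+\lambda_j)^{-1/2}$. The operator $\mathcal K$ commutes with $\Lambda$, and $|\mathcal K-I|\lesssim h^2\Lambda^2$. Since $a>2$,
$$
\|L(\mathcal K-I)\Lambda^{-a/2-1}\|\lesssim jh^2,\qquad \|\Lambda^{1-a/2}L\|\lesssim j .
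$$
Writing $C_h-C=(\mathcal K-I)C\mathcal K+C(\mathcal K-I)$, we obtain
$$
\pm(C_h-C)\lesssim(jh)^2(C+\lambda_j)\lesssim j^{-1}(C+\lambda_j).
$$
Next, $j\eta^2/\lambda_j^2\to\alpha$, so $\lambda_j/\eta\to\infty$. For $z\asymp\lambda_j$,
$$
\eta\Sigma_{z/\eta}=\eta^2V/z+O(\eta^4/z^3)=O(\lambda_j/j).
$$
By continuity, $z_j$ exists and equals $\lambda_j\{1+O(1/j)\}$. With $A=A_{z_j}$ and $\Upsilon=(C+\lambda_j)/(2\lambda_j)$, we can therefore write
$$
\frac j{\lambda_j}(A-C)=\Upsilon^{1/2}Q_n\Upsilon^{1/2},\qquad \|Q_n\|\lesssim1 .\tag{16}
$$

*Step 2: limiting entries.* For $k,k'=j+O(1)$, Taylor's formula gives
$$
(\mathcal K-I)\phi_k=-\tfrac12\pi^2\sigma_K^2(jh\gamma')^2\phi_k+O(jh^2+j^4h^4).
$$
Furthermore,
$$
\langle\phi_k,(C_h-C)\phi_{k'}\rangle=(\lambda_k+\lambda_{k'})\langle\phi_k,(\mathcal K-I)\phi_{k'}\rangle+\langle(\mathcal K-I)\phi_k,C(\mathcal K-I)\phi_{k'}\rangle .
$$
The last term is $O(\lambda_jj^4h^4)$, because
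$$
\|C^{1/2}(\mathcal K-I)\phi_k\|\lesssim h^2\|\Lambda^{2-a/2}\phi_k\|\lesssim h^2j^{2-a/2}.
$$
Adding the potential and using the Riemann–Lebesgue lemma, we find that for fixed $l,m$,
$$
\langle\phi_{j+l},Q_n\phi_{j+m}\rangle\to Q_{lm}:=\int_0^1p\cos\{\pi(l-m)\gamma\}\,d\gamma .
$$
Identify $\phi_{j+l}$ with the $l$th coordinate vector of $\ell^2(\mathbb Z)$. Extend $Q_n$, $\Upsilon$ and the resolvents below by zero on the coordinates $l\le-j$. Then $Q_n\to Q$ weakly.

*Step 3: the limiting operator.* For $0\le\zeta\le1$ put
$$
D_n=\frac j{\lambda_j}(C-\lambda_j),\qquad \mathcal H_n(\zeta)=D_n+\zeta\Upsilon^{1/2}Q_n\Upsilon^{1/2}.
$$
The $l$th diagonal entry of $D_n$ tends to $-al$. Also
$$
|\lambda_{j+l}-\lambda_j|\gtrsim(\lambda_{j+l}+\lambda_j)\min(|l|,j)/j .\tag{17}
$$
Let $R_n=(\mathrm iy-D_n)^{-1}$ for fixed $y>0$. By (17), the diagonal operators $R_n$, $\Upsilon^{1/2}R_n$ and $\Upsilon R_n$ all converge in norm to the compact operator $\operatorname{diag}\{(\mathrm iy+al)^{-1}\}$.

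For large $y$, the Neumann series of $\{\mathrm iy-\mathcal H_n(\zeta)\}^{-1}$ converges uniformly in $\zeta$ and in large $n$. Each of its terms converges in norm. Indeed, a compact diagonal operator is a product of two compact operators, and weak convergence between two compact factors becomes norm convergence. Hence $\mathcal H_n(\zeta)$ converges in the norm resolvent sense, uniformly in $\zeta$, to
$$
\mathcal H(\zeta)=\operatorname{diag}(-al)+\zeta Q .
$$

This is a Wannier–Stark operator, and it can be diagonalized explicitly. Under the map $(b_l)\mapsto\sum_lb_le^{\mathrm i\pi lu}$ it becomes
$$
\frac{\mathrm ia}\pi\frac d{du}+\zeta\,p\{\gamma^{-1}(|u|)\}
$$
on periodic functions on $[-1,1]$. Solving this first-order equation shows that the eigenvalues are $\zeta\bar p-al$, $l\in\mathbb Z$, and that all are simple. For $\zeta=1$ and $l=0$ the eigenfunction is $\exp\{\mathrm i\Theta(\gamma^{-1}(u))\}$, with the phase extended as an odd function of $u$.

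The $(j+l)$th eigenvalue of $\mathcal H_n(\zeta)$ is continuous in $\zeta$ and starts near $-al$. The limiting eigenvalues stay a distance $a$ apart, so it ends near $\bar p-al$. Therefore
$$
j(z_j/\lambda_j-1)\to\bar p,\qquad \Delta_j\sim a\lambda_j/j .
$$
Up to sign, the coefficients $\langle\psi_j,\phi_{j+l}\rangle$ converge in $\ell^2$ to the Fourier coefficients $b_l$ of the eigenfunction above, which are real. Since
$$
\sum_lb_l\cos\{\pi(j-1+l)\gamma\}=\cos\{\pi(j-1)\gamma+\Theta\},
$$
relation (15) holds with $\psi_j$ in place of $\hat\phi_j$.

*Step 4: the separation condition.* By (16), the eigenvalues of $A$ satisfy $|a_k-\lambda_k|\lesssim(\lambda_k+\lambda_j)/j$. Together with (17) and the gap just obtained, this gives $r_j\lesssim j\log j$. Hence
$$
\rho_j(A)^2\lesssim\frac{j^{2a+2}\log^2j}n+\frac{j^{a+3}\log j}{nh}.\tag{18}
$$
Since $j^{2a+1}\lesssim nh$ and $h\lesssim j^{-3/2}$, the right side is $O(j^{-1/2}\log^2j+j^{2-a}\log j)=o(1)$. Theorem 2 applies, and $c_j\to1$ because $z_j/\eta\to\infty$. This proves (15) and the eigenvalue limit. The formula for the inner product follows from the Riemann–Lebesgue lemma. □

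**Corollary 1.** *Assume* (C1), *and suppose that $1$, $V$ and $(\gamma')^2$ are linearly independent. For $J=J_n$,*
$$
\max_{j\le J}E\|\hat\phi_j-\phi_j\|^2\to0
\quad\Longleftrightarrow\quad
\frac{J^{2a+1}}{nh}\to0\ \text{ and }\ J^3h^2\to0 .
$$
*A bandwidth satisfying* (B2) *with this property exists if and only if $J=o(n^{2/(4a+5)})$. In that case $h=n^{-3/(4a+5)}$ is one.*

**Proof.** For sufficiency, take any indices $j_n\le J$. Along a subsequence they are either constant or tend to infinity. In the first case use $\|\hat C-C\|\to0$ in probability. In the second use Theorem 3 with $\alpha=\beta=0$. The loss is bounded, so its expectation tends to zero.

For necessity, put $s_n(j)=j^{2a+1}/(n\nu h)+j^3h^2$, and suppose that $s_n(J)\ge c>0$ along a subsequence. Let $j_n\le J$ be the first index with $s_n(j_n)\ge c$. Then $j_n\to\infty$ and $s_n(j_n)\to c$.

Along a further subsequence Theorem 3 applies with $\alpha+\beta=c$. By linear independence $p$ is not constant, so $\Theta$ is continuous and not constant. Hence $|\int\cos\Theta\,d\gamma|<1$, and consistency fails.

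Eliminating $h$ from the two conditions gives $J^{2a+5/2}=o(n)$. The stated bandwidth proves the converse. □

The independence condition is not vacuous. For Gaussian $X$,
$$
V/\|K\|^2=\sigma^2(\operatorname{tr}C+\sigma^2)+\sum_k\lambda_k(\operatorname{tr}C+\sigma^2+\lambda_k)\phi_k^2 .
$$
Take $\gamma(t)=t+\epsilon\sin(\pi t)/\pi$. As $\epsilon\to0$, $V$ tends to a nonconstant series in the functions $\cos(2\pi kt)$, while $\{(\gamma')^2-1\}/\epsilon\to2\cos(\pi t)$. The condition therefore holds for all small $\epsilon>0$.

### 3.2. A weak component

(C2) $X=X_0+(\theta\eta)^{1/2}\xi\phi$, where $\theta>0$ is fixed. The process $X_0$ has a fixed law satisfying (A2), with covariance $C_0$ of finite rank $k_0\ge0$. The function $\phi$ is Lipschitz, has unit norm and is orthogonal to the range of $C_0$. The variable $\xi$ is standard normal and independent of $X_0$.

Here $v$ is the variance function of $X_0$. It differs from that of $X$ by $O(\eta^{1/2})=O(h^{1/2})$. For $x>x_+$ put
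$$
\mathcal D(x)=\min_{u\in\phi+\operatorname{range}C_0}\int_0^1\frac{u(t)^2}{x-\Sigma_x(t)}\,dt,\qquad \theta_c=\lim_{x\downarrow x_+}\frac1{\mathcal D(x)} .
$$
The function $\mathcal D$ is smooth, has negative derivative and tends to zero at infinity. For $\theta>\theta_c$, let $\ell(\theta)$ solve $\theta\mathcal D(\ell)=1$. For $\theta\le\theta_c$, put $\ell(\theta)=x_+$.

**Corollary 2.** *Under* (C2), *$\hat\lambda_{k_0+1}/\eta\xrightarrow{p}\ell(\theta)$, and*
$$
\langle\hat\phi_{k_0+1},\phi\rangle^2\xrightarrow{p}
\begin{cases}0,&\theta<\theta_c,\\[2pt] -1/[\theta^2\mathcal D'\{\ell(\theta)\}],&\theta>\theta_c .\end{cases}
$$

**Proof.** Fix $\theta'>0$. We first show that the $(k_0+1)$th eigenvalue of $\hat C/\eta+(\theta'-\theta)\phi\otimes\phi$ tends to $\ell(\theta')$.

By (11), up to factors $1+o_p(1)$ on $C_0$ and additive errors $o_p(1)$, this operator is bounded above and below by
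$$
W+\mathcal K(C_0/\eta+\theta'\phi\otimes\phi)\mathcal K .
$$
Put $\phi_{k_0+1}=\phi$. For $x>x_+$, the number of eigenvalues above $x$ equals the number of positive eigenvalues of
$$
\big(\langle\mathcal K\phi_k,(x-W)^{-1}\mathcal K\phi_l\rangle\big)_{k,l\le k_0+1}-\operatorname{diag}(\eta/\lambda_1,\dots,\eta/\lambda_{k_0},1/\theta').
$$
By Lemmas 2 and 3, and since $\mathcal K\to I$ strongly, this matrix converges in probability to
$$
\Big(\int\frac{\phi_k\phi_l}{x-\Sigma_x}\Big)_{k,l}-\operatorname{diag}(0,\dots,0,1/\theta').
$$
The leading $k_0\times k_0$ block is positive definite, and its Schur complement is $\mathcal D(x)-1/\theta'$. The count is therefore $k_0+1$ when $\theta'\mathcal D(x)>1$, and $k_0$ when $\theta'\mathcal D(x)<1$. The proof of Theorem 1 supplies the lower bound $x_+-o_p(1)$. This proves the claimed limit.

As in [4], we obtain the angle by varying $\theta'$. Apply the min–max principle on the span of $\hat\phi_1,\dots,\hat\phi_{k_0+1}$. Since $\hat\lambda_k/\eta\to\infty$ for $k\le k_0$,
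$$
\ell(\theta')\ge\ell(\theta)+(\theta'-\theta)\langle\hat\phi_{k_0+1},\phi\rangle^2-o_p(1).
$$
Let $\theta'$ approach $\theta\ne\theta_c$ from both sides. The squared inner product then tends to $\ell'(\theta)$, which is the stated limit. □

Suppose that $X_0$ is a random intercept, as in the simulation of [15]. Then $v$ is constant, and with $u=\Sigma_x/x$ equation (10) reads $x^2=vF(1,u)/u$. If $u_*$ minimizes $F(1,u)/u$ over $(0,1)$, then
$$
x_+^2=vF(1,u_*)/u_*,\qquad \theta_c=(1-u_*)x_+>0 .
$$

## 4. Extension to a corrected estimator

Although $\Sigma_x$ is an infinite series, subtracting its first term removes the whole distortion. The reason is that this subtraction corresponds to the choice $M=I$ in Lemma 2.

Let $m_n=\sum_iN_i(N_i-1)$, and define
$$
\hat V(s)=\frac{\|K\|^2}{m_n}\sum_i\sum_{l\ne m}k_{T_{il}}(s)\{Y_{il}Y_{im}-\hat C(T_{il},T_{im})\}^2,\qquad
\hat P=\frac{\mathcal K\hat V\mathcal K}{m_nh}.
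$$
Let $\tilde\lambda_j$ be the number $y>\|\hat P\|^{1/2}$ that equals the $j$th eigenvalue of $\hat C-\hat P/y$, and let $\tilde\phi_j$ be a corresponding unit eigenfunction. There is at most one such $y$, because $\hat C-\hat P/y-y$ is strictly decreasing on that range. If there is none, keep the uncorrected pair. No new tuning parameter is involved.

**Theorem 4.** *Let $j=j_n$, and let $(\lambda_j^h,\phi_j^h)$ be the $j$th eigenpair of $C_h$, with gap $\Delta_j$. Suppose that $\lambda_j^h\ge(\|V\|_\infty^{1/2}+\delta)\eta$ for a fixed $\delta>0$, and that $\rho_j(C_h)\to0$. Then there are random $\tilde c_j>0$ with $1/\tilde c_j=O_p(1)$ such that, for all deterministic unit $u_n$,*
$$
\tilde\lambda_j=\lambda_j^h+o_p(\Delta_j),\qquad \langle\tilde\phi_j,u_n\rangle=\tilde c_j\langle\phi_j^h,u_n\rangle+o_p(1).
$$
*If also $\lambda_j^h/\eta\to\infty$, then $\|\tilde\phi_j-\phi_j^h\|\xrightarrow{p}0$.*

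**Proof.** By Lemma 1, replacing $\hat C$ by $C$ and $m_n$ by $n\nu$ changes $\hat V$ uniformly by $O_p(h^{1/2})$. The resulting average has bias $O(h^{1/2})$. By the moment and grid argument of Lemma 1, its uniform stochastic error is $O_p(h^{1/2})$. Since $S(I)=\mathcal KV\mathcal K+O(h)$,
$$
\hat P=\eta^2\{S(I)+O_p(h^{1/2})\}.
$$
Put $z=\lambda_j^h$ and $\tau=\eta/z$. The assumption on $z$ gives (6) with $M=B=I$, so Lemma 2 applies to $H=I+\tau^2S(I)-\tau W$. For $T(y)=\hat C-\hat P/y-y$ we have
$$
T(z)=C_h-zH+\Gamma+O_p(n^{-1/2}).
$$
This is (12) with $A=C_h$ and $M=I$. With probability tending to one, $-T'(y)=I-\hat P/y^2\asymp I$ for $y/z$ in a fixed neighbourhood of $1$.

Steps 1–3 of the proof of Theorem 2 therefore apply unchanged. They give the assertion on $\tilde\lambda_j$, and (14) with $w=\phi_j^h$. Take $\tilde c_j=1/\|H^{-1}\phi_j^h\|$. If $\tau\to0$, then $H=I+o_p(1)$, which gives the last assertion. □

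**Corollary 3.** *Assume* (C1) *with $a>5/2$, and take $h=n^{-3/(4a+4)}$. If $J^{2a+2}\log^2J=o(n)$, then*
$$
\max_{j\le J}E\|\tilde\phi_j-\phi_j\|^2\to0 .
$$

**Proof.** For constant $j$ the conditions of Theorem 4 are immediate, and $\phi_j^h\to\phi_j$. Let $j\to\infty$ with $j\le J$. Then $j^3h^2\to0$ and $j^{2a}/(nh)\to0$.

Apply the deterministic part of the proof of Theorem 3 to $A=C_h$, with no potential and with $\beta=0$. It gives $\lambda_j^h\sim\lambda_j$, $\|\phi_j^h-\phi_j\|\to0$ and (18). The first term of (18) tends to zero by assumption. The second is $O(n^{(5-2a)/(4a+4)}\log n)=o(1)$. Theorem 4 completes the proof. □

At the order $n^{1/(2a+2)}$, adjacent components cease to be distinguishable by any method, in agreement with the lower bounds in [14]. To see this, let the process and the errors be Gaussian, and exchange the variances attached to $\phi_j$ and $\phi_{j+1}$. The covariance changes uniformly by $O(j^{-a-1})$, and each subject's covariance matrix is at least $\sigma^2I$. The Kullback–Leibler divergence between the two samples is thus $O(nj^{-2a-2})$. If $j\gtrsim n^{1/(2a+2)}$, it is bounded, and no estimator of the $j$th eigenfunction is consistent under both laws.

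## 5. Discussion

The variance function found in [15] does more than determine pointwise confidence intervals. Through (10) it enters the eigenvalue problem as a potential. In Theorem 3 the resulting error is deterministic to leading order, so two independent studies with the same size and bandwidth would agree on the same wrong eigenfunction. Agreement between replicates therefore does not validate a high-order component.

The results also bear on bandwidth choice. In the setting of Corollary 1, the bandwidth $n^{-3/(4a+5)}$ that yields the most components balances two phase errors, one caused by smoothing and one by noise. Only the first appears in (1).

We have assumed a known mean, uniform times, boundedly many visits and reflection at the endpoints. The sharp count is proved for the model (C1) and for bandwidths satisfying (B2). We have not determined whether the logarithm in Corollary 3 can be removed. The limiting distribution of $\hat\lambda_j-z_j$, and the angle at the critical value $\theta=\theta_c$, also remain open.
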